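# MAXIMUM LIKELIHOOD ESTIMATION OF MATÉRN ANISOTROPY FROM FUNCTION INPUT AT RANDOM SITES, WITH AN APPLICATION TO DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matérn covariance models are often fitted by maximum likelihood to exact values of a deterministic function. We analyze this practice when the whole anisotropy matrix is estimated, optionally together with the variance and with a smoothness in a compact interval. The $n$ sites are independent, with a density bounded above and below, and the matrix is subject only to bounds polynomial in $n$. In the interior of the domain, the fitted kriging predictor obeys the error bound of the best model in the family, up to a logarithmic factor. For $f(x)=g(Px)$ with an unknown $k\times d$ matrix $P$, it attains the optimal $k$-dimensional rate up to logarithms if $g$ has the Sobolev order of one of the models. For $k\ge2$ the same holds for all anisotropic smoothness below that order, discontinuous functions included. Under nondegeneracy conditions, the estimated matrix recovers $k$ and the row space of $P$. With unit variance and fixed smoothness $\nu$, the scale parameters fitted to a compactly supported function of $d\ge 2$ variables with exact $L^2$ smoothness $\beta<1$ have order $n^{-(1-\beta/\nu)/d}$, up to logarithms.

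**Key words.** Maximum likelihood estimation, Matérn covariance, anisotropy, kriging, oracle inequality, dimension reduction

**AMS subject classifications.** 62M30, 65D12, 65C60

**1. Introduction.** Kriging with a covariance function fitted by maximum likelihood (ML) is a standard method for interpolating scattered data. The data often come from a deterministic source, such as a computer code, so that there is no true parameter to estimate. Chen [3], who developed a deflated block conjugate gradient solver for the likelihood equations, calls this case *function input*. He fitted a Matérn model with one scale parameter per coordinate to a function derived from the Mandelbrot set. The estimates decreased steadily as the sites became denser, which he attributed to self-similarity [3, §5.3]. The experiment raises two questions. What do the estimated scale parameters measure, and does the likelihood choose them well for prediction?

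Convergence theory for kriging with estimated parameters [16, 21] assumes that the estimates stay in a set on which the associated norms are uniformly controlled. The resulting rates are those of a fixed kernel, and they depend on the ambient dimension $d$. The ML estimates of the variance [8, 10] and of the smoothness [7] have been analyzed for function input with the scale held fixed. Much less is known about the scale itself. Karvonen and Oates [9] showed that its estimate is infinite for constant data and, for product kernels on product designs, in a coordinate along which the data are constant. The univariate Gaussian kernel is studied in [13, 22].

In practice much more is expected of the likelihood. It is used to find irrelevant variables [14, §5.1] and, with a full anisotropy matrix, hidden linear features [19]. Adaptation results of this kind are known for hierarchical Bayes procedures with specially designed priors and noisy observations [1, 17]. Their proofs use the noise, and their rates are slower than those possible with exact data. To our knowledge, no such result is available for maximum likelihood with exact data.

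In this paper we answer both questions for independent random sites. The anisotropy matrix may be singular and may vary over a range polynomial in $n$. Up to logarithmic factors, the likelihood bounds the prediction error on most of the domain for any input (Theorem 4.1), and its maximizer satisfies an oracle inequality on interior subsets (Theorem 4.2). The predictor therefore adapts to a hidden subspace and, if the subspace has dimension at least two, to different smoothness along unknown axes (Corollary 4.3 and Theorem 4.5). Under nondegeneracy conditions we also describe the estimate. It identifies the subspace (Theorem 5.1), and for rough input it reproduces the shape of an optimal anisotropic mesh cell (Theorem 5.2). A special case is a power law for the shrinking scale parameters.

The proofs rest on two estimates that are uniform in the anisotropy matrix. The first gives the log-determinant of the covariance matrix within $O(n)$. It uses conditional variances, as [7] does for a fixed scale, and polynomial-annihilating filters, as in [15]. The second is a sampling inequality for the sum of two functions with unrelated anisotropies. It is needed because the input need not lie in the native space of the fitted model. The passage from a pointwise bound to a sampling inequality by matrix concentration follows [4, 11], and we obtain the pointwise bound from a Boolean sum [6] of two local averages.

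**2. Covariance matrices and estimators.** Let $\Omega$ be an open subset of the ball $\|x\|<1/2$ in $\mathbb R^d$. Let $\mu$ be a probability measure on $\Omega$ whose density is bounded above and below by positive constants. The sites $x_1,\dots,x_n$ are drawn independently from $\mu$, and the data are $y_i=f(x_i)$ for a Borel function $f$. We write $\|u\|_n^2=n^{-1}\sum_i u(x_i)^2$. Throughout, $\Omega_0$ is an arbitrary fixed compact subset of $\Omega$.

Fix $0<\nu_-\le\nu_+<\infty$. For $\nu\in[\nu_-,\nu_+]$, the Matérn correlation function is

$$\phi_\nu(z)=\int_{\mathbb R^d}e^{i\omega^\top z}\pi_\nu(\omega)\,d\omega,\qquad \pi_\nu(\omega)\propto(1+\|\omega\|^2)^{-\nu-d/2},\qquad \phi_\nu(0)=1.$$

It decays exponentially, and its radial profile does not depend on $d$. Its reproducing kernel Hilbert space $H_\nu$ is the Sobolev space of order $\nu+d/2$ [20], with

$$\|G\|_\nu^2=c_{\nu,d}\int(1+\|\omega\|^2)^{\nu+d/2}|\mathcal FG(\omega)|^2\,d\omega,$$

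where $\mathcal F$ is the unitary Fourier transform. We have $|G|\le\|G\|_\nu$, and the unit ball of $H_\nu$ is uniformly Hölder continuous with exponent $\min(\nu_-,1)/2$.

A function in $H_\nu(\mathbb R^k)$, $k\le d$, extends from $\mathbb R^k\times\{0\}$ to $\mathbb R^d$ with the same norm. Accordingly, we regard a $k\times d$ matrix as a square one by appending zero rows. For $G\in H_\nu(\mathbb R^k)$ and $0<b\le1$,

$$\|G(\cdot/b)\|_\nu^2=c_{\nu,k}\,b^{-2\nu}\int(b^2+\|\omega\|^2)^{\nu+k/2}|\mathcal FG|^2\,d\omega\le b^{-2\nu}\|G\|_\nu^2. \tag{2.1}$$

A model is a triple $\vartheta=(\sigma,\nu,T)$ with $\sigma>0$ and $T\in\mathbb R^{d\times d}$. Its covariance matrix is $\sigma^2K$, where $K_{ij}=\phi_\nu(T(x_i-x_j))$. Let $Q=y^\top K^{-1}y$. The kriging predictor is $f_\vartheta=G_\vartheta\circ T$, where $G_\vartheta$ attains the minimum in

$$Q=\min\{\|G\|_\nu^2:\ G(Tx_i)=y_i\text{ for all }i\}. \tag{2.2}$$

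The kriging standard deviation $s_\vartheta(x)$ is $\sigma$ times the largest value at $Tx$ of a function of unit norm that vanishes at all $Tx_i$. Applying (2.1) to a bump function gives

$$s_\vartheta(x)\ge c\,\sigma\min\big(1,\min_i\|T(x-x_i)\|\big)^\nu. \tag{2.3}$$

Maximizing the log-likelihood $\mathcal L$ is the same as minimizing

$$\mathcal E(\vartheta):=(2\pi)^{-1/2}e^{-\mathcal L(\vartheta)/n}=\sigma\,(\det K)^{1/(2n)}\exp\Big(\frac{Q}{2n\sigma^2}\Big).$$

Fix any $A\ge3+1/\nu_-$, and call a model *admissible* if

$$\|T\|\le n^A\qquad\text{and}\qquad\|T(x_i-x_j)\|\ge n^{-A}\quad\text{for all } i\ne j. \tag{2.4}$$

Some restriction of this kind is necessary; see §6.1. Given a parameter set $\Theta$ and a constant $C_0\ge1$, an *ML estimate* is any admissible $\hat\vartheta=(\hat\sigma,\hat\nu,\hat T)\in\Theta$ such that $\mathcal E(\hat\vartheta)\le C_0\,\mathcal E(\vartheta)$ for all admissible $\vartheta\in\Theta$. We write $\hat f=f_{\hat\vartheta}$. Our statements hold simultaneously for all ML estimates.

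In the *full model*, $T$ ranges over all matrices, $\nu$ ranges over $[\nu_-,\nu_+]$, and $\sigma$ is either free or fixed at 1. In the *diagonal model*, $T$ is further restricted to the form $\sqrt{2\nu}\,\mathrm{diag}(1/\theta_1,\dots,1/\theta_d)$. The model of [3] is the diagonal one with $\sigma=1$ and $\nu_-=\nu_+$.

The positive constants $c$ and $C$ may depend on all the fixed quantities above and on those in the hypotheses of a statement, but not on $n$, the sites, or $\vartheta$. We always take $n$ sufficiently large. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\lessapprox b$ for $a\le(\log n)^Cb$. The notation $a\approx b$ means $a\lessapprox b\lessapprox a$. For symmetric matrices these relations refer to the positive semi-definite order. Finally, $\ell$ is a fixed integer larger than $\nu_++d/2$, and "polynomial" means a polynomial of degree less than $\ell$.

**3. The likelihood.** We first attach to each matrix $T$ a cell that holds about one site. The two uniform estimates are then stated in terms of its size.

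**3.1. Cells.** Let $T\ne0$ have singular values $t_1\ge\dots\ge t_d$. For real $m>1$, define $r_m=r_m(T)$ and $\rho_m=\rho_m(T)$ by

$$\prod_{j=1}^d\max(1,t_j/r_m)=m,\qquad \rho_m=\min(1,r_m).$$

For example, $r_m(P)=m^{-1/k}$ if $P$ has $k$ orthonormal rows. Dividing $r_m$ by $\lambda\ge1$ multiplies the product by at least $\lambda$. Hence

$$r_m\ge\|T\|/m,\qquad r_{m'}\le r_m\le(m'/m)\,r_{m'}\quad(m\le m'), \tag{3.1}$$

and the second chain also holds for $\rho$. The *cell* of $T$ is

$$\mathcal C_m(T)=\{v:\ \|v\|\le1,\ \|Tv\|\le r_m\}.$$

In the basis of right singular vectors, it lies between the box with half-sides $\min(1,r_m/t_j)$ and $d^{-1/2}$ times that box. Thus its volume is $\asymp1/m$, and $\Omega$ is covered by $Cm$ of its translates. The same comparison gives

$$\mu\{x:\ \|Tx-z\|\le\tau r_m\}\le C\tau/m\qquad(z\in\mathbb R^d,\ 0<\tau\le1). \tag{3.2}$$

In particular, by a union bound over pairs of sites, a fixed $T$ with $\|T\|\le n^A$ and $r_n(T)\ge n^{2-A}$ is admissible with probability at least $1-C/n$.

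Uniformity in the parameters will come from rounding. Call $T$ *moderate* if $n^{-A}\le\|T\|\le n^A$. Admissible matrices are moderate, and moderate matrices have $r_m\ge n^{-A-1}$ for $m\le n$. Round $T$ to a point $\tilde T$ of a fixed $n^{-B}$-net of the moderate matrices, and round $\nu$ down to $\tilde\nu\in\nu_-+\mathbb Z/n$. There are at most $n^C$ rounded pairs. If the constant $B$ is large enough, then for $1<m\le n$ and $G\in H_\nu$,

$$\begin{gathered}r_m(\tilde T)\asymp r_m(T),\qquad \rho_m(\tilde T)^{\tilde\nu}\|G\|_{\tilde\nu}\le C\rho_m(T)^\nu\|G\|_\nu,\\ \sup_\Omega|G\circ T-G\circ\tilde T|\le n^{-1/2}\rho_n(T)^\nu\|G\|_\nu.\end{gathered} \tag{3.3}$$

Indeed, rounding moves each singular value by at most $r_m$. It therefore changes each factor $\max(1,t_j/r_m)$ by at most a factor 2, and the first relation follows from (3.1). The second follows from the first and $n^{(A+1)/n}\le C$. The third follows from Hölder continuity.

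**LEMMA 3.1.** *Tile $\mathbb R^d$ by cubes $U$ of side $r$, and let $U^*$ be the closed $\ell r$-neighborhood of $U$. For every $G\in H_\nu$ there are polynomials $p_U$ such that*

$$\sum_U\max_{U^*}|G-p_U|^2\le C\min(1,r)^{2\nu}\|G\|_\nu^2.$$

*Proof.* Suppose that every unit ball contains at most $C$ of the points $\zeta_i$. The Gram matrix $[\phi_\nu(\zeta_i-\zeta_j)]$ then has bounded row sums, so $\sum_iF(\zeta_i)^2\le C\|F\|_\nu^2$ for all $F\in H_\nu$. For $r>1$ this proves the claim with $p_U=0$. For $r\le1$ it gives, with $s=\nu+d/2$,

$$\sum_U\max_{U^*}F^2\le C\|F(r\,\cdot)\|_\nu^2\le Cr^{-d}\int(1+r^2\|\omega\|^2)^s|\mathcal FF|^2\,d\omega.$$

Let $G_0$ be the part of $G$ with frequencies $\|\omega\|\le1/r$. Take for $F$ either $G-G_0$ or $r^\ell$ times a derivative of $G_0$ of order $\ell$. Since $\ell\ge s$, in both cases the integrand is at most $C(r\|\omega\|)^{2s}|\mathcal FG|^2$. The right-hand side is then at most $Cr^{2\nu}\|G\|_\nu^2$. It remains to let $p_U$ be the Taylor polynomial of $G_0$ at the center of $U$. $\square$

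We will use the following consequence. Let $\lambda$ be a signed measure of total variation at most $C$ that annihilates polynomials and is supported in a translate of $\mathcal C_m(T)$. Taking $r=r_m$, the image of its support lies in a single $U^*$, so

$$\Big|\int G\circ T\,d\lambda\Big|\le C\rho_m(T)^\nu\|G\|_\nu. \tag{3.4}$$

**3.2. The determinant.** The next result holds whatever the rank of $T$ and the spread of its singular values.

**THEOREM 3.2.** *With probability at least $1-1/n$, all admissible models satisfy*

$$(\det K)^{1/(2n)}\asymp\rho_n(T)^\nu.$$

*Proof.* Deleting a site divides the determinant by the conditional variance at that site given the others.

For the upper bound, let $N$ be the dimension of the space of polynomials, and let $\Omega$ be covered by at most $C_1m$ translates of $\mathcal C_m(T)$, where $C_1\ge1$. Consider any $j\ge j_0:=\lceil4C_1N\rceil$ sites, and take $m=j/(2C_1N)$. Some translate contains $N+1$ of these sites. They carry a nonzero signed measure that annihilates polynomials, and we normalize its weight of largest modulus to be 1. By (3.4), the corresponding combination of the unit-variance field has variance at most $C\rho_m^{2\nu}$. By (3.1), one of the $j$ sites therefore has conditional variance at most $C(n/j)^{2\nu}\rho_n^{2\nu}$. We delete it and repeat. A correlation matrix has determinant at most 1, so

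$$\det K\le\prod_{j=j_0}^nC(n/j)^{2\nu}\rho_n^{2\nu}.$$

The upper bound follows from $n^n/n!\le e^n$ and $\rho_n^{-j_0/n}\le C$.

For the lower bound, let $q_i=\min_{j<i}\|T(x_i-x_j)\|$, with $q_1=\infty$. Applying (2.3) successively gives

$$\det K\ge\prod_ic\min(1,q_i)^{2\nu}\ge(c\rho_n^{2\nu})^n\prod_i\max(1,r_n/q_i)^{-2\nu}.$$

Let $\tilde q_i$ and $\tilde r_n$ be the same quantities for a fixed rounded matrix. Given $x_1,\dots,x_{i-1}$, the probability that $\tilde q_i\le\tau\tilde r_n$ is at most $C\tau$, by (3.2). Hence

$$\mathbb E\prod_i\max(1,\tilde r_n/\tilde q_i)^{1/2}\le C^n.$$

By Markov's inequality the product is at most $(eC)^n$, except with probability $e^{-n}$. We take a union bound over the rounded matrices. For admissible $T$ we have $\tilde q_i\le2q_i$ by (2.4) and $\tilde r_n\asymp r_n$ by (3.3), which completes the proof. $\square$

Define $J(\vartheta)=\rho_n(T)^\nu\sqrt{Q/n}=n^{-1/2}\rho_n(T)^\nu\|G_\vartheta\|_\nu$. Since $e^{z/2}\ge\sqrt z$, on the event of Theorem 3.2 we have

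$$\mathcal E(\vartheta)\asymp\sigma\rho_n(T)^\nu\exp\Big(\frac{Q}{2n\sigma^2}\Big)\ge J(\vartheta). \tag{3.5}$$

**3.3. Comparing two models.** We need the following consequence of the matrix Bernstein inequality with intrinsic dimension [18, §7.7]. Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ with $\|\xi\|^2\le M$, where $M\ge1$, and with $\Sigma=\mathbb E\,\xi\otimes\xi\preceq I$. Then

$$\frac1n\sum_i\xi_i\otimes\xi_i\succeq\Sigma-\frac12I \tag{3.6}$$

except with probability $CMe^{-cn/M}$, where the constants are absolute. The dimension does not enter, so the statement extends to separable Hilbert spaces by finite-rank projection.

**THEOREM 3.3.** *With probability at least $1-1/n$, the following holds for all $\nu_1,\nu_2\in[\nu_-,\nu_+]$, all moderate $T_1,T_2$, and all $G_i\in H_{\nu_i}$. The function $u=G_1\circ T_1+G_2\circ T_2$ satisfies*

$$\|u\|_{L^2(\Omega_0)}+\frac{\|u\|_{L^\infty(\Omega_0)}}{\sqrt n}\le C\|u\|_n+C\,\frac{(\log n)^{\nu_++1/2}}{\sqrt n}\sum_{i=1}^2\rho_n(T_i)^{\nu_i}\|G_i\|_{\nu_i}.$$

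*Proof.* By (3.3), it suffices to treat rounded parameters. Let $2\sqrt n\le m\le n$, and put

$$\eta^2=\sum_{i=1}^2\rho_m(T_i)^{2\nu_i}\|G_i\|_{\nu_i}^2,\qquad w(x)=\mathrm{dist}(x,\partial\Omega)^{4d\nu_+(A+1)}.$$

We claim that, with $C$ independent of $m$,

$$w(x)u(x)^2\le C\Big(m\int wu^2\,d\mu+\eta^2\Big)\qquad\text{for all }x\in\Omega. \tag{3.7}$$

Fix $x$, and let $\delta=\mathrm{dist}(x,\partial\Omega)$ and $m'=m\delta^d$. If $m'<2$, then $w(x)\le n^{-2\nu_+(A+1)}\le\rho_m(T_i)^{2\nu_i}$, and (3.7) follows from $|G_i|\le\|G_i\|_{\nu_i}$.

Suppose that $m'\ge2$. Fix a bounded function on $[-1,1]^d$ with integral 1 and vanishing moments of orders $1,\dots,\ell-1$. Rescale it, preserving the integral, to the box of §3.1 inscribed in $(\delta/4)\,\mathcal C_{m'}(T_i)$. The result $\psi_i$ satisfies

$$\|\psi_i\|_{L^1}\le C,\qquad\|\psi_i\|_{L^2}^2\le Cm'/\delta^d=Cm.$$

Let $S_ih=\int h(\cdot+v)\psi_i(v)\,dv$. The two averages commute, and therefore

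$$u=(S_1+S_2-S_1S_2)u+(I-S_2)(I-S_1)(G_1\circ T_1)+(I-S_1)(I-S_2)(G_2\circ T_2).$$

By (3.4) and (3.1), the function $(I-S_i)(G_i\circ T_i)$ is bounded on all of $\mathbb R^d$ by $C\delta^{-d\nu_+}\eta$. The last two terms thus have a bound of the same form. The kernel of $S_1+S_2-S_1S_2$ is supported in $\|v\|\le\delta/2$ and has $L^2$ norm at most $C\sqrt m$. Hence

$$u(x)^2\le Cm\int_{\|v\|\le\delta/2}u(x+v)^2\,dv+C\delta^{-2d\nu_+}\eta^2.$$

We multiply by $w(x)$ and use $w(x)\le Cw(x+v)$ to obtain (3.7).

Now equip the space of pairs $(G_1,G_2)$ with the squared Hilbert norm $\int wu^2\,d\mu+\eta^2/m$. Let $\xi_x$ represent the functional $\sqrt{w(x)}\,u(x)$. Then $\|\xi_x\|^2\le Cm$ by (3.7), and $\Sigma\preceq I$ by construction. Take $m=c_0n/\log n$, with $c_0$ so small that (3.6) holds for all rounded parameters with probability at least $1-1/n$. On this event,

$$\int wu^2\,d\mu\le\frac2n\sum_iw(x_i)u(x_i)^2+\frac{\eta^2}m\le2\|u\|_n^2+\frac{\eta^2}m.$$

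The weight $w$ is bounded below on $\Omega_0$, and $\rho_m\le(n/m)\rho_n$. This gives the $L^2$ bound, and (3.7) then gives the uniform bound. $\square$

**4. Convergence.** We now study the predictor. We begin with a result that assumes nothing about the input, and then derive rates for smooth and for rough input.

**4.1. Arbitrary input.** For a fixed correlation function and an input in its native space, ML error bars can be too narrow by at most a factor of order $\sqrt n$ [10]. At random sites the factor is only logarithmic on most of the domain, for every input and every admissible choice of the other parameters.

**THEOREM 4.1.** *Let $f$ be any Borel function. With probability at least $1-2/n$, every admissible model satisfies*

$$|f(x)-f_\vartheta(x)|\lessapprox\mathcal E(\vartheta)$$

*outside a set of $\mu$-measure at most $1/\log n$. If $\sigma^2$ has its ML value $Q/n$, then also $|f(x)-f_\vartheta(x)|\lessapprox s_\vartheta(x)$ outside such a set. The constants do not depend on $f$.*

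*Proof.* Let $m=n/(\log n)^3$. For a rounded matrix $\tilde T$, the preimages of the cubes of side $r_m(\tilde T)$ divide $\Omega$ into at most $Cm$ pieces, each of measure at most $C/m$. The piecewise polynomials $p$ on this partition form a space of dimension at most $Cm$. Hence the sets $\{f>p\}$, and likewise the sets $\{f<p\}$, form a class of Vapnik–Chervonenkis dimension at most $Cm$ [5].

In a class of dimension $V$, with probability at least $1-\delta$, every set containing no site has measure at most $C(V\log n+\log(1/\delta))/n$ [2]. We take $\delta=e^{-m}$ and a union bound over $\tilde T$. All the above sets that contain no site then have measure at most $C/(\log n)^2$.

Let $\vartheta$ be admissible. By Lemma 3.1 and (3.3), there are a piecewise polynomial $p$ and a piecewise constant $\tau$ such that

$$|f_\vartheta-p|\le\tau,\qquad\int\tau^2\,d\mu\le C\rho_m(T)^{2\nu}Q/m\lessapprox J(\vartheta)^2.$$

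Since $f_\vartheta$ interpolates $f$, the sets $\{f>p+\tau\}$ and $\{f<p-\tau\}$ contain no site. Outside them, $|f-f_\vartheta|\le2\tau$. By Markov's inequality, $|f-f_\vartheta|\lessapprox J(\vartheta)$ outside a set of measure $C/(\log n)^2$. The first claim follows from (3.5).

By (2.3) and (3.2), $\sigma\rho_n(T)^\nu\lessapprox s_\vartheta(x)$ outside a set of measure $C/(\log n)^2$. The second claim follows because $J(\vartheta)=\sigma\rho_n(T)^\nu$ when $\sigma^2=Q/n$. $\square$

**4.2. Smooth input.** Let $\|f\|_{\nu,T}$ be the least norm of a function $G\in H_\nu$ with $f=G\circ T$ on $\Omega$. It is infinite if there is no such function. The next theorem compares the fitted predictor with the best model for $f$.

**THEOREM 4.2.** *With probability at least $1-2/n$, for every input $f$, every parameter set $\Theta$, and every ML estimate,*

$$\|f-\hat f\|_{L^2(\Omega_0)}+\frac{\|f-\hat f\|_{L^\infty(\Omega_0)}}{\sqrt n}\le C(\log n)^{\nu_++1/2}\,\mathcal O_n(f)\qquad\text{and}\qquad J(\hat\vartheta)\le C\,\mathcal O_n(f),$$

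*where*

$$\mathcal O_n(f)=\inf\big\{\sigma\rho_n(T)^\nu:\ (\sigma,\nu,T)\in\Theta\text{ admissible},\ \|f\|_{\nu,T}\le\sigma\sqrt n\big\}.$$

*If the variance is free, $\mathcal O_n(f)$ is the infimum of $n^{-1/2}\rho_n(T)^\nu\|f\|_{\nu,T}$ over the admissible models.*

*Proof.* Let $\vartheta$ take part in the infimum, and write $f=G\circ T$ with $\|G\|_\nu\le\sigma\sqrt n$. Then $Q\le n\sigma^2$ by (2.2), and (3.5) gives

$$J(\hat\vartheta)\le C\mathcal E(\hat\vartheta)\le C\mathcal E(\vartheta)\le C\sigma\rho_n(T)^\nu.$$

Now apply Theorem 3.3 to $u=G\circ T-G_{\hat\vartheta}\circ\hat T$, which vanishes at the sites. $\square$

**COROLLARY 4.3.** *Let $f(x)=g(Px)$, where $P\in\mathbb R^{k\times d}$ has orthonormal rows, $1\le k\le d$, and $\|g\|_\nu\le R$ for some $\nu\in[\nu_-,\nu_+]$ and $R\ge1$. In the full model, with probability at least $1-C/n$, we have $\mathcal O_n(f)\le Rn^{-\nu/k-1/2}$, and hence*

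$$\|f-\hat f\|_{L^2(\Omega_0)}\lessapprox n^{-\nu/k-1/2},\qquad\|f-\hat f\|_{L^\infty(\Omega_0)}\lessapprox n^{-\nu/k}.$$

*Proof.* Take $\sigma=1$ and $T=bP$ with $b=(R^2/n)^{1/(2\nu)}$. Then $\|f\|_{\nu,T}\le\sqrt n$ by (2.1). Moreover, $r_n(T)=bn^{-1/k}\ge n^{2-A}$, so $T$ is admissible with probability at least $1-C/n$. $\square$

The ambient dimension does not appear in these powers of $n$, although the estimator is given neither $k$ nor $P$.

**4.3. Rough input.** We next allow $g$ to have a different smoothness $\beta_j>0$ in each variable. We assume that $g$ is a Borel function on $\mathbb R^k$ with

$$\|g\|_{L^2}\le R,\qquad\int_{|\xi_j|>t}|\mathcal Fg(\xi)|^2\,d\xi\le R^2t^{-2\beta_j}\quad(t>0,\ 1\le j\le k). \tag{4.1}$$

This is an anisotropic Nikol'skii condition. It is weaker than the corresponding Sobolev condition, and for small $\beta_j$ it admits discontinuous functions. Put

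$$\alpha=\Big(\sum_{j=1}^k\frac1{\beta_j}\Big)^{-1},\qquad\Lambda_m=\mathrm{diag}\big(m^{\alpha/\beta_1},\dots,m^{\alpha/\beta_k}\big),$$

so that $\det\Lambda_m=m$.

As in [12], we split off a band-limited part of $g$. The remainder must be interpolated exactly, and random sites are not well separated. The following lemma shows that in two or more dimensions, close sites cost little on average.

**LEMMA 4.4.** *Let $2\le k\le d$, let $z_1,\dots,z_n\in\mathbb R^k$ be independent with a common density at most $C/(n\log n)$, and let $h$ be a Borel function. On an event $\mathcal A$ of probability at least $1-C/n$, there is a function $F$ with $F(z_i)=h(z_i)$ for all $i$, and*

$$\mathbb E\big[\|F\|_\nu^2\,1_{\mathcal A}\big]\le Cn\,\mathbb E\,h(z_1)^2.$$

*Proof.* Let $d_{ij}=\|z_i-z_j\|$, and let $\mathcal A$ be the event that $d_{ij}\ge1/n$ for all $i\ne j$. It fails with probability at most $Cn^{1-k}$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Define

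$$L_i(z)=\chi(z-z_i)\prod_{j\ne i:\ d_{ij}<1}\frac{(z-z_j)^\top(z_i-z_j)}{d_{ij}^2},\qquad F=\sum_ih(z_i)L_i.$$

Then $L_i(z_j)=\delta_{ij}$. On the unit ball about $z_i$, each linear factor has $C^\ell$ norm at most $C/d_{ij}$. Thus the Sobolev norm of order $\ell$ of $L_i$ is at most $C\prod_j(C/d_{ij})$, with the product over the same indices.

Let $M_i$ be the number of $j\ne i$ with $d_{ij}<2$. The support of $L_i$ meets at most $1+M_i\le2^{M_i}$ of the supports. The Sobolev norm of order $\ell$ is local and dominates $c\|\cdot\|_\nu$. Hence, on $\mathcal A$,

$$\|F\|_\nu^2\le C\sum_ih(z_i)^2\prod_{j\ne i}\Big(1+Cd_{ij}^{-2}\,1\{1/n\le d_{ij}<2\}\Big).$$

Given $z_i$, the factors are independent. Since $k\ge2$, each has mean at most

$$1+\frac{C}{n\log n}\int_{1/n}^2t^{k-3}\,dt\le1+\frac Cn.$$

The product therefore has bounded conditional mean. $\square$

**THEOREM 4.5.** *Let $f(x)=g(Px)$, where $P\in\mathbb R^{k\times d}$ has rank $k\ge2$. Suppose that $g$ satisfies (4.1), with $\max_j\beta_j<\nu+k/2$ for some $\nu\in[\nu_-,\nu_+]$. In the full model, with probability tending to one,*

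$$\mathcal E(\hat\vartheta)\lessapprox n^{-\alpha}\qquad\text{and}\qquad\|f-\hat f\|_{L^2(\Omega_0)}\lessapprox n^{-\alpha}.$$

*If $P=I$, the same holds in the diagonal model.*

*Proof.* Put

$$s=\nu+k/2,\quad m=n\log n,\quad\epsilon=m^{-\alpha},\quad b=(\epsilon\log n)^{1/\nu},\quad T=b\Lambda_mP.$$

The nonzero singular values of $\Lambda_mP$ are comparable to those of $\Lambda_m$. Hence $b=r_{m'}(T)$ for some $m'\asymp m$, and (3.1) gives $b\le r_n(T)\le Cb\log n$. Since $\alpha<s/k$, we have $b\ge n^{2-A}$. Also $\|T\|\le Cm$, so $T$ is admissible with probability at least $1-C/n$.

Obtain $g_0$ by restricting $\mathcal Fg$ to the box $|\xi_j|\le m^{\alpha/\beta_j}$, $1\le j\le k$. Then $\|g-g_0\|_{L^2}\le C\epsilon$. Because $\beta_j<s$, summing (4.1) over dyadic ranges gives

$$\int_{|\xi_j|\le t}|\xi_j/t|^{2s}|\mathcal Fg|^2\,d\xi\le Ct^{-2\beta_j}.$$

The function $G_0=g_0(\Lambda_m^{-1}\cdot/b)$ satisfies $G_0\circ T=g_0\circ P$. By (2.1) and $b^{2s}\le\epsilon^2$,

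$$\|G_0\|_\nu^2\le Cb^{-2\nu}m\int\big(b^2+\|\Lambda_m^{-1}\xi\|^2\big)^s|\mathcal Fg_0|^2\,d\xi\le Cb^{-2\nu}m\,(b^{2s}+\epsilon^2)\le\frac{Cn}{\log n}.$$

The points $Px_i$ have a bounded density. Therefore $z_i=\Lambda_mPx_i$ has density at most $C/m$, and

$$\int(f-g_0\circ P)^2\,d\mu\le C\epsilon^2. \tag{4.2}$$

Apply Lemma 4.4 to $h=(g-g_0)\circ\Lambda_m^{-1}$. By (2.1), the resulting function satisfies

$$\mathbb E\big[\|F(\cdot/b)\|_\nu^2\,1_{\mathcal A}\big]\le Cb^{-2\nu}n\epsilon^2=Cn/(\log n)^2.$$

The function $G_0+F(\cdot/b)$ takes the value $y_i$ at $Tx_i$. By (2.2), the model $(1,\nu,T)$ thus has $Q\le n$ with probability tending to one. Then (3.5) yields

$$J(\hat\vartheta)\le C\mathcal E(\hat\vartheta)\le C(b\log n)^\nu\lessapprox n^{-\alpha}.$$

Finally, apply Theorem 3.3 to $u=\hat f-G_0\circ T$. By (4.2) and Markov's inequality, $\|u\|_n=\|f-g_0\circ P\|_n\le\epsilon\log n$ with probability tending to one. Hence $\|u\|_{L^2(\Omega_0)}\lessapprox n^{-\alpha}$, and (4.2) completes the proof. $\square$

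When $\Omega_0$ has nonempty interior, the $L^2$ rates in Corollary 4.3 and Theorem 4.5 are optimal up to logarithms, even if $P$ is known and the sites are chosen freely. The argument is classical. Place $2n$ disjoint smooth bumps, with widths $cn^{-\alpha/\beta_j}$ and height $c'n^{-\alpha}$, in the image under $P$ of a closed ball interior to $\Omega_0$. Give them independent random signs. By Hölder's inequality between the derivatives of orders $0$ and $\ell$, their sum $g$ has $\int(1+\sum_j|\xi_j|^{2\beta_j})|\mathcal Fg|^2\,d\xi$ as small as we please if $c'$ is small. The data reveal at most $n$ signs. Every method therefore has an error of order at least $n^{-\alpha}$ with probability at least $1/2$. For Corollary 4.3, take all $\beta_j=\nu+k/2$.

**5. The estimated parameters.** We now turn from the predictor to the estimate itself. In this section $t_1\ge\dots\ge t_d$ are the singular values of $\hat T$, and we write $\hat r=r_n(\hat T)$, $\hat\rho=\rho_n(\hat T)$, and $\hat G=G_{\hat\vartheta}$. The predictor is nearly polynomial on each cell of $\hat T$, and it is close to $f$. The cell must therefore be thin in the directions in which $f$ varies. Because its volume is fixed, it must be long in the others.

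**5.1. Smooth input.** We assume that $f$ is not a low-degree polynomial along any of its active directions.

**THEOREM 5.1.** *In the setting of Corollary 4.3, let $k<d$ and $\nu_-=\nu_+=\nu$. Let $V$ be the row space of $P$, and let $l=\lfloor\nu\rfloor+1$. Suppose that, for every nonzero $u\in V$, the distribution $\partial_u^lf$ is not zero on $\Omega$. Fix $\gamma\in(0,1]$ with $\gamma<\nu$. Then, with probability at least $1-C/n$,*

$$t_1\le Ct_k,\qquad t_{k+1}\le Cn^{-1/k}t_k,\qquad\sin\angle(\hat V,V)\le Cn^{-\gamma/k}.$$

*Here $\hat V$ is the span of the $k$ leading right singular vectors of $\hat T$, the angle is the largest principal angle, and $C$ may depend on $f$.*

*Proof.* By compactness of the unit sphere of $V$, there is a finite set $\Psi\subset C_c^\infty(\Omega)$ such that

$$\max_{\psi\in\Psi}|\langle\partial_u^lf,\psi\rangle|\ge c\qquad\text{for all unit }u\in V. \tag{5.1}$$

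Let $\Omega_0$ contain the supports of these functions. Theorem 4.2 and Corollary 4.3 give

$$\hat\rho^\nu\|\hat G\|_\nu\le Cn^{-\nu/k},\qquad\|f-\hat f\|_{L^2(\Omega_0)}\le n^{-\nu/k}. \tag{5.2}$$

We have $|\mathcal F\psi(\xi)|\le C(1+\|\xi\|)^{-l}$, and $|\xi^\top v|/(1+\|\xi\|)\le\min(1,|\xi^\top v|)$ for unit $v$. We use these bounds with $\xi=\hat T^\top\omega$ and apply the Cauchy–Schwarz inequality to the Fourier representation of $\hat G$. For unit vectors $u$ and $v$, this gives

$$|\langle\partial_v\partial_u^{l-1}\hat f,\psi\rangle|^2\le C\|\hat G\|_\nu^2\int\min(1,\|\hat Tv\|\|\omega\|)^2\min(1,\|\hat Tu\|\|\omega\|)^{2l-2}\pi_\nu(\omega)\,d\omega. \tag{5.3}$$

First take $v=u\in V$. Since $l>\nu$, the integral is at most $C\min(1,\|\hat Tu\|)^{2\nu}$. By (5.1) and (5.2), the left-hand side is bounded below for some $\psi$. Hence

$$\min(1,\|\hat Tu\|)\ge cn^{1/k}\hat\rho\qquad\text{for all unit }u\in V.$$

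It follows that $\hat\rho=\hat r<1$ and, by the minimax theorem, that $t_k\ge cn^{1/k}\hat r$. The identity $\prod_j\max(1,t_j/\hat r)=n$ now forces $t_1\le Cn^{1/k}\hat r$ and $t_{k+1}\le C\hat r$. This proves the first two claims. Together with (5.2), it also shows that $t_1^\nu\|\hat G\|_\nu\le C$.

Next let $v\perp\hat V$ be a unit vector with $Pv\ne0$, and put $u=P^\top Pv/\|Pv\|$. Then $\partial_v\partial_u^{l-1}f=\|Pv\|\,\partial_u^lf$. Moreover, $\|\hat Tu\|\le t_1$ and $\|\hat Tv\|\le\kappa t_1$, where $\kappa=Cn^{-1/k}\le1$. Since $\gamma<\nu<l$ and $\gamma\le1$, the integral in (5.3) is at most

$$C\kappa^{2\gamma}\int\min\big((t_1\|\omega\|)^{2l},(t_1\|\omega\|)^{2\gamma}\big)\|\omega\|^{-2\nu-d}\,d\omega\le C\kappa^{2\gamma}t_1^{2\nu}.$$

By (5.1) and (5.2), we obtain $\|Pv\|\le C\kappa^\gamma+Cn^{-\nu/k}$. The maximum of $\|Pv\|$ over unit $v\perp\hat V$ is $\sin\angle(\hat V,V)$. $\square$

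**5.2. Rough input.** To determine the estimate for rough input, we need the exponents $\beta_j$ to be exact. Let $\Delta_vf=f(\cdot+v)-f$. We assume that, for some compact $\Omega_1\subset\Omega$ and all sufficiently small $v\in\mathbb R^d$,

$$\sup_{0<t\le1}\|\Delta_{tv}^\ell f\|_{L^2(\Omega_1)}\ge c\max_j|(Pv)_j|^{\beta_j}. \tag{5.4}$$

**THEOREM 5.2.** *Under the hypotheses of Theorem 4.5 and condition (5.4), with probability tending to one,*

$$I+\hat r^{-2}\,\hat T^\top\hat T\approx I+P^\top\Lambda_n^2P\qquad\text{and}\qquad\hat\sigma\hat\rho^{\hat\nu}\approx n^{-\alpha}.$$

*Proof.* Choose $c_1\in(0,1]$ so small that (5.4) holds for $\|v\|\le c_1$ and the closed $\ell c_1$-neighborhood $\Omega_0$ of $\Omega_1$ lies in $\Omega$. Let $2\le m\le n$ and $v\in c_1\mathcal C_m(\hat T)$.

Apply Lemma 3.1 to $\hat G$ with $r=r_m(\hat T)$. If $\hat Tx\in U$, then $|\Delta_v^\ell\hat f(x)|\le2^\ell\max_{U^*}|\hat G-p_U|$. By (3.2), the set of such $x\in\Omega$ has volume at most $C/m$. Therefore

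$$\|\Delta_v^\ell\hat f\|_{L^2(\Omega_1)}\le Cm^{-1/2}\rho_m(\hat T)^{\hat\nu}\|\hat G\|_{\hat\nu}\le C(n/m)^{\nu_++1/2}J(\hat\vartheta).$$

The same bound holds with $tv$ in place of $v$, for $0<t\le1$. Hence (5.4) gives

$$\max_j|(Pv)_j|^{\beta_j}\le\tau_m:=C\|f-\hat f\|_{L^2(\Omega_0)}+C(n/m)^{\nu_++1/2}J(\hat\vartheta). \tag{5.5}$$

Denote the two matrices in the theorem by $\hat W$ and $W$. Theorem 4.5 and (3.5) give $\tau_n\lessapprox n^{-\alpha}$. By (5.5), $\|\Lambda_nPv\|\lessapprox1$ on $\mathcal C_n(\hat T)$, and this cell contains the ellipsoid $v^\top\hat Wv\le1$. Thus all eigenvalues of $\hat W^{-1}W$ are $\lessapprox1$. Their product is $\asymp1$, because $\det\hat W\asymp n^2\asymp\det W$. Each of them is therefore $\approx1$, which is the first claim.

For the second claim, the set of $v$ in the unit ball that satisfy (5.5) has volume at most $C\tau_m^{1/\alpha}$. It contains $c_1\mathcal C_m(\hat T)$, so $\tau_m\ge cm^{-\alpha}$. Take $n/m$ to be a sufficiently large power of $\log n$. By Theorem 4.5, the first term of $\tau_m$ is then less than half of this lower bound, and we obtain $n^{-\alpha}\lessapprox J(\hat\vartheta)$.

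Put $a=\hat\sigma\hat\rho^{\hat\nu}$ and $z=\|\hat G\|_{\hat\nu}^2/(n\hat\sigma^2)$. By (3.5) and Theorem 4.5, $a\le ae^{z/2}\lessapprox n^{-\alpha}$. Conversely,

$$n^{-2\alpha}\lessapprox J(\hat\vartheta)^2=a^2z\le2a\cdot ae^{z/2}\lessapprox a\,n^{-\alpha}.\qquad\square$$

Up to logarithms, the fitted cell thus has width $n^{-\alpha/\beta_j}$ in the variable $(Px)_j$ and extends across the domain along the null space of $P$. These are the widths that balance the $k$ directional approximation errors. When $\sigma=1$, the second claim also determines the overall scale, namely $\hat r\approx n^{-\alpha/\hat\nu}$. For $P=I$ and the model of [3], we obtain

$$\hat\theta_j\approx n^{\alpha/\nu-\alpha/\beta_j}.$$

A scale parameter therefore tends to zero if $\beta_j<\nu$ and to infinity if $\beta_j>\nu$. In neither case does it remain in a compact subset of $(0,\infty)$. For fractal input, the hypotheses reduce to a single condition.

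**COROLLARY 5.3.** *Let $d\ge2$ and $0<\beta<1$. Let $f\in L^2(\mathbb R^d)$ be a Borel function with compact support in $\Omega$, and suppose that $\|\Delta_vf\|_{L^2}\asymp\|v\|^\beta$ for $\|v\|\le1$. Fit the full or the diagonal model with $\sigma=1$ and fixed $\nu$. Then, with probability tending to one,*

$$1/t_j\approx n^{-(1-\beta/\nu)/d}\quad(1\le j\le d),\qquad\|f-\hat f\|_{L^2(\Omega_0)}\lessapprox n^{-\beta/d}.$$

*Proof.* It suffices to verify (4.1) and (5.4) with $P=I$ and all $\beta_j=\beta$. For $t\ge1$, averaging $\|\Delta_vf\|_{L^2}^2$ over $\|v\|\le1/t$ gives $\int_{\|\omega\|>t}|\mathcal Ff|^2\le Ct^{-2\beta}$. For $t<1$ this bound is trivial, so (4.1) holds. Integrating the tail bound gives

$$\int\min(\eta,\|v\|\|\omega\|)^2|\mathcal Ff|^2\,d\omega\le C\eta^{2-2\beta}\|v\|^{2\beta}.$$

For a small fixed $\eta$, the frequencies with $|\omega^\top v|\le\eta$ therefore contribute at most half of $\|\Delta_vf\|_{L^2}^2$. Hence $|\mathcal Ff|^2$ has mass at least $c\|v\|^{2\beta}$ on the set $|\omega^\top v|>\eta$. On this set, $\int_0^1|e^{it\omega^\top v}-1|^{2\ell}\,dt\ge c$. Condition (5.4) follows, since for small $v$ the differences of $f$ are supported in a fixed compact subset of $\Omega$. $\square$

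For example, let $f$ be the indicator of a compact set $E\subset\Omega$, and suppose that the symmetric difference of $E$ and $E+v$ has volume $\asymp\|v\|^{d-D}$, where $d-1\le D<d$. This is one way of saying that the boundary of $E$ has dimension $D$. Then $\beta=(d-D)/2$, so the rate at which the scale parameters change determines $D$.

For $d=2$ and $\nu=3/2$ we obtain $\hat\theta_j\approx n^{-(1+D)/6}$, with an exponent between $1/3$ and $1/2$. The first and last columns of Table 5.3 in [3] correspond to the exponents $0.37$ and $0.40$. This is only a comparison, since that experiment uses a grid and a different input.

**6. Practical issues.** We comment on the role of the assumptions and on the cost of computing an estimate.

**6.1. Admissibility.** For $d\ge2$, the likelihood of the full model can be unbounded without a restriction such as (2.4). Suppose that $y_1=y_2$, and let $T$ tend to a matrix $T_0$ whose null space is spanned by $x_1-x_2$. Almost surely $T_0$ merges no other pair of sites. A smooth compactly supported function that equals $y_i$ near each $T_0x_i$ shows, by (2.2), that $Q$ stays bounded. At the same time $\det K\to0$. Condition (2.4) excludes these degenerate maxima, and the choice of $A$ affects only the constants.

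**6.2. Sites.** Adaptation cannot hold for every well-spread design. On a regular grid, a function of one coordinate is observed at only $n^{1/d}$ distinct arguments, so no method attains the one-dimensional rate. Some restriction near the boundary is also needed. If $\Omega$ is a cube and $P$ projects onto its diagonal, random sites leave a gap of length about $n^{-1/d}$ at each end of $P\Omega$. A bump of unit norm and height about $n^{-\nu/d}$ then goes undetected.

**6.3. Computational costs.** The many right-hand sides in [3] come from the derivative of $\log\det K$. By Theorem 3.2, this term may be replaced with the explicit quantity $2\nu n\log\rho_n(T)$. With probability at least $1-1/n$, every admissible maximizer of the modified likelihood is an ML estimate in the sense of §2, for a suitable $C_0$. All our results apply to it, and one evaluation of the modified likelihood requires a single linear solve. We make no claim about its statistical efficiency when the data are a sample from the model. Our results also concern approximate global maximizers, and not arbitrary roots of the score equations.

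**7. Conclusion.** We have analyzed maximum likelihood for anisotropic Matérn models fitted to exact function values at random sites. Within a polynomial range of parameters, and up to logarithmic factors, the likelihood selects a model whose interior error obeys the best bound in the family. Under nondegeneracy conditions, the estimate reveals the subspace on which the input depends and, for rough input, its directional smoothness. The drift of the scale parameters, first a numerical observation, follows an explicit power law in this setting. It remains open whether the logarithmic factors can be removed, and what happens for rough input that depends on a single linear feature, where the proof of Lemma 4.4 does not apply.
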